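# A Sharp Moment Condition and a Stable Window for the Double Scaling Limit of the Scattering Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order scattering transform of $X=A(G)$ when both scales $j_1,j_2$ tend to infinity. Here $G$ is a long-range dependent Gaussian process with index $\beta\in(0,1)$, and $A$ has Hermite rank one. For inputs with finite variance, Liu, Sheu and Wu obtained the modulus of a Gaussian process as the limit when $j_2/j_1$ stays inside $(1,1/(1-\beta))$. We determine how far the moment condition can be lowered. For rapidly decaying wavelets and positive, moderately varying spectral densities, a moment of order $p\in(1,2)$ gives the same limit for ratios strictly between $1$ and $\min\{1/(1-\beta),\,p(1-\beta)/(2-p)\}$. If $G$ is also smooth and satisfies Berman's condition, this bound is sharp, so the whole interval survives exactly when $p\ge 2/(1+(1-\beta)^2)$. For such $G$, and nondecreasing $A$ with a regularly varying right tail and a square-integrable left tail, we identify the limits that take over. As the ratio grows, the process inside the last modulus can be Gaussian, then stable, then Gaussian again, although the wavelet coefficients of $X$ are asymptotically Gaussian.

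**Keywords:** long-range dependence; heavy tails; scattering transform; stable processes; double scaling limits.

## 1. Introduction

The scattering transform (ST) of Mallat [1] extracts features from a signal by alternating wavelet convolutions and moduli. Its second-order coefficients
$$U[j_1,j_2]X(t)=\big||X\star\psi_{j_1}|\star\psi_{j_2}(t)\big|,\qquad \psi_j=2^{-j}\psi(2^{-j}\cdot),$$
measure intermittency, for instance in turbulence and finance [2]. They suit such data because they are defined as soon as $X$ has a first moment.

With $j_1$ fixed, their asymptotics were studied in [2] for fractional Brownian motion and in [3] for stationary Gaussian processes. Liu, Sheu and Wu [4] considered $X=A(G)$, where $G$ is Gaussian with a spectral density of order $|\lambda|^{\beta-1}$ at the origin, and the first Hermite coefficient $C_{A,1}$ is nonzero. They showed that
$$2^{j_1(\beta-1)/2}\,2^{j_2/2}\,U[j_1,j_2]X(2^{j_2}\cdot)\Rightarrow|C_{A,1}||V|\tag{1}$$
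for a Gaussian process $V$, under the coupling rule
$$1<\liminf j_2/j_1\le\limsup j_2/j_1<1/(1-\beta).\tag{2}$$
They assume $\mathbb E X(0)^2<\infty$, together with a comparison inequality [4, Assumption 5] that is supported numerically. We refer to the arXiv version. According to its abstract, the journal version refines (2) using a gap in the Hermite expansion of $A$.

The model $A(G)$ was introduced in [4] to fit non-Gaussian tails. In this paper we ask how heavy these tails may be. We assume that $\psi$ decays rapidly and that the spectral density is positive and varies moderately. Theorem 2 shows that if $\mathbb E|X(0)|^p<\infty$ for some $p\in(1,2)$, then (1) holds with the upper bound in (2) replaced by
$$r_c(p)=\min\Big\{\frac1{1-\beta},\ \frac{p(1-\beta)}{2-p}\Big\}.$$
Neither the comparison inequality nor any regularity of $A$ is needed. If $G$ is also smooth and satisfies Berman's condition, then $r_c(p)$ cannot be increased. In that case a $p$-th moment guarantees (1) throughout (2) if and only if
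$$p\ge p_c:=\frac{2}{1+(1-\beta)^2}.$$

Sharpness comes from Theorem 1, which finds the limits for inputs with a regularly varying right tail. For example, let $\beta=1/2$, let $X$ have a Pareto marginal of index $3/2$, and let $j_2/j_1\to r$. The wavelet coefficients of $X$ are then asymptotically Gaussian. The normalized process $|X\star\psi_{j_1}|\star\psi_{j_2}$ has a Gaussian limit for $1<r<3/2$, a $3/2$-stable limit for $3/2<r<3$, and a different Gaussian limit for $r>3$.

The closest result on heavy tails is due to Sly and Heyde [5], who proved a Hermite/stable dichotomy for partial sums of infinite-variance functions of Gaussian sequences. Their theorem corresponds to our first layer, where the critical tail index is $2/(2-\beta)<p_c$. We borrow their combination of truncation and hypercontractivity. For stable Lévy inputs, [2, Section 3.3] argues heuristically that the first layer is a sparse sum of bumps, and this picture underlies Section 4.2. The second Gaussian limit has a counterpart for squared wavelet coefficients with finite variance, where Clausel, Roueff, Taqqu and Tudor [6] showed that two consecutive Hermite coefficients create a first-chaos term.

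Our proof has two parts. Proposition 1 expands the second layer for a truncation of $A$ whose variance may grow like a power of $2^{j_2}$. As in the expansions of Ho and Hsing [7], the long-memory term is governed by the response to a constant shift of the input. We compute this response by resampling, in the spirit of Stein's exchangeable pairs [8]. Proposition 2 then shows that the high excursions of $G$ pass through the modulus and produce a stable process.

Section 2 contains the assumptions and five lemmas, and Section 3 the main results. The two propositions are proved in Section 4 and the lemmas in the appendices. Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $a,\ b,\ R$ | $2^{j_1},\ 2^{j_2},\ b/a$ |
| $\mathcal U_A$ | Second layer before the last modulus |
| $V,\ Y,\ L$ | The two Gaussian limits and the stable limit |
| $n_V,\ n_Y,\ n_L$ | Their normalizations |
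| $\Pi_k$ | Projection on the $k$-th Wiener chaos |
| $\Rightarrow$ | Convergence of finite-dimensional distributions |

*Table 1. Frequently used symbols.*

## 2. Preliminaries

### 2.1. Subordinated processes without a second moment

Let $G(t)=\int e^{i\lambda t}\sqrt{f(\lambda)}\,W(d\lambda)$ be a measurable, centered, stationary Gaussian process with unit variance and covariance function $\rho$. Here $W$ is the standard complex Gaussian random measure.

**Assumption 1.** We have $f(\lambda)=C_G(\lambda)|\lambda|^{\beta-1}$ with $0<\beta<1$. The function $C_G$ is even, bounded, continuous and positive, and for some $c>0$,
$$C_G(\lambda)\le c\,(1+|\lambda-\eta|)^c\,C_G(\eta),\qquad\lambda,\eta\in\mathbb R.$$

For a function $A$, put $\|A\|_q=(\mathbb E|A(G(0))|^q)^{1/q}$, and write $A\in\mathbb L^q$ when this is finite. Lebesgue norms are written $\|\cdot\|_{L^q}$. Hypercontractivity [9, Chapter 5] states that
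$$\sum_{k\ge0}(q-1)^k\|\Pi_kF\|_2^2\le\|F\|_q^2,\qquad1<q\le2.\tag{3}$$
The Hermite coefficients $C_{A,k}=\mathbb E[A(G(0))H_k(G(0))]/\sqrt{k!}$ are defined for $A\in\mathbb L^q$, $q>1$. For $A\in\mathbb L^2$ we set
$$v(A)=\sum_{k\ge1}k^{-1/2}C_{A,k}^2 .$$
Throughout, $X=A(G)$ and $C_{A,1}\neq0$. The next two assumptions are used only where they are named.

**Assumption 2.** We have $\int|\lambda|^5f(\lambda)\,d\lambda<\infty$, and Berman's condition $\rho(t)\log t\to0$ holds as $t\to\infty$.

Under Assumption 2 we take a version of $G$ with $C^2$ paths and put $\lambda_2=\int\lambda^2f(\lambda)\,d\lambda$.

**Assumption 3.** The function $A$ is nondecreasing and $\min(A,0)\in\mathbb L^2$. The tail $P(X(0)>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$.

**Example 1.** A density proportional to $|\lambda|^{\beta-1}(1+\lambda^2)^{-3}$ satisfies Assumptions 1 and 2. It decreases on $(0,\infty)$, which gives $\rho(t)=O(t^{-\beta})$.

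**Example 2.** Let $\bar\Phi$ be the standard normal tail and $A=\bar\Phi^{-1/\alpha}$. Then $P(X(0)>x)=x^{-\alpha}$ for $x\ge1$, and Assumption 3 holds. Since $\bar\Phi$ is strictly log-concave, $A$ is strictly convex. Hence $C_{A,1}>0$ and $C_{A,2}=\mathbb EA''(G(0))/\sqrt2>0$.

### 2.2. Scattering transform and limit processes

**Assumption 4.** The wavelet $\psi$ is real, continuous almost everywhere and nonzero in $L^1$. It satisfies $\int\psi=0$ and $\sup_t(1+|t|)^m|\psi(t)|<\infty$ for every $m$.

This covers the Mexican hat, real Morlet and Daubechies wavelets. Assumptions 1 and 4 are always in force. All limits are taken as $j_1\to\infty$, with $j_2=j_2(j_1)$ and
$$1<\liminf j_2/j_1\le\limsup j_2/j_1<\infty.\tag{4}$$
For any function $\phi$, write $\phi_j=2^{-j}\phi(2^{-j}\cdot)$. Put
$$\mathcal U_A(t)=|A(G)\star\psi_{j_1}|\star\psi_{j_2}(bt).$$
Then $U[j_1,j_2]X(bt)=|\mathcal U_A(t)|$, and
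$$\|\mathcal U_A(t)-\mathcal U_B(t)\|_1\le\|\psi\|_{L^1}^2\|A-B\|_1.\tag{5}$$

The three limit processes are
$$Y(t)=C_G(0)^{1/2}\int e^{i\lambda t}\hat\psi(\lambda)|\lambda|^{(\beta-1)/2}\,W(d\lambda),$$
$$V(t)=\kappa\int e^{i\lambda t}\hat\psi(\lambda)\,W(d\lambda),\qquad L(t)=\|\psi\|_{L^1}\int\psi(t-s)\,\Lambda(ds).$$
Here $\kappa^2=\frac1{2\pi}\int\operatorname{Cov}(|Y(0)|,|Y(t)|)\,dt$, which agrees with the constant in [4]. The process $\Lambda$ is the centered $\alpha$-stable Lévy process with Lévy measure $\alpha x^{-\alpha-1}1_{x>0}\,dx$. We also put
$$\sigma^2=\mathbb EY(0)^2,\qquad\theta=2\pi^{-1/2}\sigma\operatorname{sgn}(C_{A,1})\,C_{A,2}.$$

The corresponding normalizations are
$$n_V=a^{-\beta/2}R^{-1/2},\qquad n_Y=(ab)^{-\beta/2},\qquad n_L=\sqrt{\frac{2\pi\alpha}{\lambda_2}}\;\frac{A(u)}{ub}.$$
The last one is defined under Assumptions 2 and 3, with $u>0$ given by $b\sqrt{\lambda_2}\,e^{-u^2/2}=2\pi$.

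The first lemma is essentially [4, Proposition 2]. Appendix A gives a short proof for our class of wavelets. We write $\mathrm{id}$ for the identity function.

**Lemma 1.** We have $b^{\beta/2}G\star\psi_{j_2}(b\,\cdot)\Rightarrow Y$ and $\mathcal U_{\rm id}/n_V\Rightarrow V$, both with bounded second moments.

### 2.3. Estimates for the two layers

Fix $p\in(1,2)$ and set
$$\nu=1-1/p,\qquad\gamma_0=\min(\beta,1/2),\qquad\mu_0=\min(\beta,\nu).$$
If $\|\phi\|_{L^1},\|\phi\|_{L^\infty}\le1$, the bound $f(\lambda)\le C|\lambda|^{\beta-1}$ gives
$$\Big\|\int\phi_{j_1}(t)G(t)\,dt\Big\|_2\le Ca^{-\beta/2}.\tag{6}$$
The next lemma controls the nonlinear part of the first layer.

**Lemma 2.** Let $0<\gamma<\gamma_0$ and $0<\mu<\mu_0$. There are exponents $1<q<q'<p$ with $1/q-1/q'\ge\mu$, and a constant $C$, such that the following holds.

Let $\|\phi\|_{L^1},\|\phi\|_{L^\infty}\le1$. Let $\tilde G$ be a measurable centered Gaussian process with unit variance and $|\mathbb E\tilde G(s)\tilde G(t)|\le\bar\rho(s-t)$, where $\bar\rho=2|\rho|+1_{[-2,2]}$. Let $B_t(z)$ be jointly measurable with $C_{B_t,0}=C_{B_t,1}=0$. Then
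$$\Big\|\int\phi_{j_1}(t)B_t(\tilde G(t))\,dt\Big\|_q\le Ca^{-\mu}\sup_t\|B_t\|_{q'}.\tag{7}$$
If $\tilde G=G$ and $B_t=B\in\mathbb L^2$, then also
$$\Big\|\int\phi_{j_1}(t)B(G(t))\,dt\Big\|_2\le Ca^{-\gamma}\|B\|_{q'}+C\sqrt{v(B)/a}.\tag{8}$$

For the second layer we use an estimate valid for every local functional. Let $\ell\ge1$, and let $F$ be square integrable and measurable with respect to $\{G(t):|t|\le\ell\}$. Write $F(s)$ for the same functional of $G(s+\cdot)$. Its first chaos has the form $\Pi_1F=\int g_1\sqrt f\,dW$.

**Lemma 3.** The kernel $g_1$ has a continuous version. Put $\vartheta(F)=g_1(0)$. For $0<\gamma<\gamma_0$ and $1<q\le2$,
$$\big\|(F-\vartheta(F)G)\star\psi_{j_2}(t)\big\|_2\le C(\ell/b)^{1/2}\|F\|_2+C(\ell/b)^{\gamma}\|F\|_q,\tag{9}$$
where $C$ does not depend on $F$, $\ell$ or $b$. Moreover, $\vartheta(F)=\mathbb E[NF]$ for every centered $N$ that is jointly Gaussian with $G$ and satisfies $\mathbb E[NG(t)]=1$ for $|t|\le\ell$.

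We call $\bar A$ an *admissible approximation* of $A$ if it depends on $j_1$, belongs to $\mathbb L^2$, and converges to $A$ in $\mathbb L^q$ for every $q<p$.

**Lemma 4.** Let $\bar A$ be admissible. Put $\phi(t)=\psi(-t)1_{|t|\le a}$ and
$$Z=\int\phi_{j_1}(t)\big(\bar A(G(t))-C_{\bar A,0}\big)\,dt.$$
Then, for every $0<\mu<\mu_0$,
$$\vartheta(|Z|)=(\theta+o(1))\,a^{-\beta/2}+O(a^{-\mu}).$$

For regularly varying tails we use the truncations $A^y=A\,1_{(-\infty,\,u-y/u]}$, with $y\ge0$ fixed.

**Lemma 5.** Under Assumptions 2 and 3, we have $n_L=b^{1/\alpha-1+o(1)}$, and $A(u+x/u)/A(u)\to e^{x/\alpha}$ locally uniformly in $x$. Each $A^y$ is admissible for $p=\alpha$, and
$$\|A-A^y\|_1\le C_y\,n_L,\qquad\limsup\frac{\sqrt{v(A^y)/b}}{n_L}\le Ce^{-y(1/\alpha-1/2)},\tag{10}$$
where $C$ does not depend on $y$.

## 3. Main Results

We first compare the second layer with
$$\mathcal G_A(t)=|C_{A,1}|\,\mathcal U_{\rm id}(t)+\theta\,a^{-\beta/2}\,G\star\psi_{j_2}(bt).$$
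By Lemma 1, its first term divided by $n_V$ converges to $|C_{A,1}|V$. Its second term divided by $n_Y$ converges to $\theta Y$.

**Proposition 1.** Let $\bar A$ be an admissible approximation of $A$, and put $\bar n=\sqrt{v(\bar A)/b}$. There is $\delta>0$ such that, for large $j_1$,
$$\|\mathcal U_{\bar A}(t)-\mathcal G_A(t)\|_2\le C\big(\bar n+\sqrt{\bar n\,n_V}\big)+o(n_V+n_Y)+O(b^{-\nu-\delta}).$$
The constant $C$ does not depend on the choice of approximation.

The part of $A$ removed by truncation produces the stable limit.

**Proposition 2.** Suppose that Assumptions 2 and 3 hold and that $n_V+n_Y=o(n_L)$. Then $\mathcal U_A/n_L\Rightarrow L$.

Under Assumptions 2 and 3, apply Proposition 1 with $p=\alpha$ and $\bar A=A^0$. By (5) and Lemma 5,
$$\|\mathcal U_A(t)-\mathcal G_A(t)\|_1=O\big(n_L+\sqrt{n_Ln_V}\big)+o(n_V+n_Y).$$
This estimate, Proposition 2 and the continuous mapping theorem give our first theorem.

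**Theorem 1.** Suppose that Assumptions 1–4 and (4) hold, and write $U=U[j_1,j_2]X(2^{j_2}\cdot)$.

- (a) If $n_Y+n_L=o(n_V)$, then $U/n_V\Rightarrow|C_{A,1}||V|$.
- (b) If $n_V+n_Y=o(n_L)$, then $U/n_L\Rightarrow|L|$.
- (c) If $n_V+n_L=o(n_Y)$, then $U/n_Y\Rightarrow|\theta||Y|$.

Suppose that $j_2/j_1\to r>1$. The base-$a$ logarithms of $n_V$, $n_L$ and $n_Y$ then tend to
$$\frac{1-\beta-r}2,\qquad-r\Big(1-\frac1\alpha\Big),\qquad-\frac{\beta(1+r)}2,\tag{11}$$
respectively. Comparing these exponents gives Table 2, in which
$$r_-=\frac{\alpha(1-\beta)}{2-\alpha},\qquad r_+=\frac{\alpha\beta}{\alpha(2-\beta)-2}.$$

| Tail index | Case (a) | Case (b) | Case (c) |
|---|---|---|---|
| $p_c\le\alpha<2$ | $1<r<\frac1{1-\beta}$ | none | $r>\frac1{1-\beta}$ |
| $\frac2{2-\beta}<\alpha<p_c$ | $1<r<r_-$ | $r_-<r<r_+$ | $r>r_+$ |
| $1<\alpha\le\frac2{2-\beta}$ | none | $r>1$ | none |

*Table 2. Open ranges of $r$ covered by each case of Theorem 1.*

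**Remark 1.** In the middle row, $1<r_-<1/(1-\beta)<r_+$, so the stable window begins inside the range (2). In that row we also have $\mu_0>\beta/2$ for $p=\alpha$. Hence (7) and Lemma 1 give $2^{j\beta/2}X\star\psi_j(2^j\cdot)\Rightarrow C_{A,1}Y$. The second layer therefore detects a heavy tail that is absent from the limit of the first layer.

We now obtain the optimal coupling rule under a moment condition alone.

**Theorem 2.** Suppose that Assumptions 1 and 4 hold, and let $1<p<2$.

- (i) If $A\in\mathbb L^p$, $C_{A,1}\ne0$ and $1<\liminf j_2/j_1\le\limsup j_2/j_1<r_c(p)$, then (1) holds.
- (ii) Suppose that Assumption 2 also holds, and that $j_2/j_1\to r$ with $\max\{1,r_c(p)\}<r<\infty$. Then there is a smooth increasing $A\in\mathbb L^p$ for which the left side of (1) tends to infinity in probability at every time point.

Consequently, under Assumptions 1, 2 and 4, the limit (1) holds for all couplings (2) and all $A\in\mathbb L^p$ with $C_{A,1}\neq0$ if and only if $p\ge2/(1+(1-\beta)^2)$.

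*Proof.* (i) The truncation $\bar A=A1_{|A|\le b^{1/p}}$ is admissible. It satisfies
$$\|A-\bar A\|_1\le b^{-\nu}\|A\|_p^p,\qquad\bar n^2\le\|\bar A\|_2^2/b\le b^{-2\nu}\|A\|_p^p.$$
The two bounds in $r_c(p)$ give $n_Y=o(n_V)$ and $b^{-\nu}=o(n_V)$. Proposition 1 and (5) then yield $\|\mathcal U_A(t)-|C_{A,1}|\,\mathcal U_{\rm id}(t)\|_1=o(n_V)$. Now apply Lemma 1.

(ii) Choose $\alpha\in(p,2)$ such that $r>r_c(\alpha)$ and the last two exponents in (11) differ. This is possible because $r_c$ is continuous and the second requirement excludes at most one value. Take $A$ from Example 2, so that $A\in\mathbb L^p$ and $\theta\ne0$. Case (b) or case (c) of Theorem 1 applies, with a normalization of larger order than $n_V$. Neither $L(t)$ nor $\theta Y(t)$ has an atom at zero, which proves (ii).

The last assertion follows because $r_c(p)=1/(1-\beta)$ exactly when $p\ge p_c$. ∎

**Remark 2.** Since $\mathbb L^2\subset\mathbb L^{p_c}$, part (i) proves (1) under (2) for every square-integrable $A$ of rank one, without [4, Assumption 5]. Our Assumption 1 is stronger than the spectral assumption in [4]; for example, it excludes band-limited $G$. Sharpness refers to the class $\mathbb L^p$, and an individual $A$ may allow larger ratios. When $C_{A,2}=0$, the limit in Theorem 1(c) is zero. We do not treat couplings for which the two largest normalizations have the same order.

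## 4. Proofs of Proposition 1 and Proposition 2

### 4.1. Proof of Proposition 1

Write $\bar A=C_{\bar A,0}+c_1\,\mathrm{id}+B$ with $c_1=C_{\bar A,1}$. Then $c_1\to C_{A,1}$, and $\|B\|_q$ is bounded for each $q<p$. For $0\le k\le j_1$, let $\phi^k(t)=\psi(-t)1_{|t|\le2^k}$ and
$$S_k=c_1\int\phi^k_{j_1}(t)G(t)\,dt,\qquad T_k=\int\phi^k_{j_1}(t)B(G(t))\,dt,\qquad D_k=|S_k+T_k|-|S_k|.$$
All these quantities are zero for $k=-1$. Take $\gamma\in(\beta/2,\gamma_0)$ and put $\tau=a^{-\gamma}+\sqrt{v(\bar A)/a}$. Then
$$R^{-1/2}\tau=\bar n+o(n_V).\tag{12}$$

**Localization.** Put $D=D_{j_1}$. By (6), (8) and the decay of $\psi$, the variable $|\bar A(G)\star\psi_{j_1}(0)|-|c_1G\star\psi_{j_1}(0)|$ differs from $D$ by $O(a^{-m}(a^{-\beta/2}+\tau))$ in $L^2$, for every $m$. By (4), (12) and Lemma 1,
$$\big\|\mathcal U_{\bar A}(t)-|C_{A,1}|\,\mathcal U_{\rm id}(t)-D\star\psi_{j_2}(bt)\big\|_2=o(n_V+\bar n).\tag{13}$$

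**Summation over ranges.** We have
$$|D_k-D_{k-1}|\le\min\big\{|T_k|+|T_{k-1}|,\ 2|S_k-S_{k-1}|+|T_k-T_{k-1}|\big\}.$$
The $L^1$ and $L^\infty$ norms of $\phi^k-\phi^{k-1}$ are $O(2^{-mk})$ for every $m$. Hence (6) and (8) give
$$\|D_k-D_{k-1}\|_2\le C\min\{\tau,\ 4^{-k}(a^{-\beta/2}+\tau)\}\le C2^{-k}\big(\tau+\sqrt{\tau a^{-\beta/2}}\big).$$
Given $0<\mu<\mu_0$, apply (7) with some $\mu'\in(\mu,\mu_0)$. For the resulting $q>1$, and for $m$ with $\mu'(1-1/m)\ge\mu$,
$$\|D_k-D_{k-1}\|_q\le C\min\{a^{-\mu'},2^{-mk}\}\le C2^{-k}a^{-\mu}.$$

Apply Lemma 3 to $D_k-D_{k-1}$ with $\ell=2^ka$, and sum over $k$. Since $\vartheta$ is linear, (12) gives
$$\big\|(D-\vartheta(D)G)\star\psi_{j_2}(bt)\big\|_2\le C\big(\bar n+\sqrt{\bar n\,n_V}\big)+o(n_V)+CR^{-\gamma}a^{-\mu}.\tag{14}$$

**The linear term.** The variable $|S_{j_1}|$ is an even functional of $G$, so its first chaos vanishes. Thus $\vartheta(D)=\vartheta(|Z|)$, with $Z$ as in Lemma 4. That lemma gives
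$$\big\|(\vartheta(D)-\theta a^{-\beta/2})\,G\star\psi_{j_2}(bt)\big\|_2\le o(n_Y)+Ca^{-\mu}b^{-\beta/2}.\tag{15}$$

**Choice of exponents.** By (4), both $a$ and $R$ are at least a fixed positive power of $b$. Take $\gamma$ and $\mu$ sufficiently close to $\gamma_0$ and $\mu_0$.

Consider the last term of (14). If $\nu<\beta$, then $\mu_0=\nu<\gamma_0$, and
$$R^{-\gamma}a^{-\mu}=b^{-\nu}R^{\nu-\gamma}a^{\nu-\mu}=O(b^{-\nu-\delta}).$$
If $\nu\ge\beta$, then $\mu_0=\gamma_0=\beta$, and
$$R^{-\gamma}a^{-\mu}=n_YR^{\beta/2-\gamma}a^{\beta-\mu}=o(n_Y).$$

The last term of (15) is $o(n_Y)$ if $\nu>\beta/2$, because then $\mu_0>\beta/2$. It is $O(b^{-\nu-\delta})$ if $\nu\le\beta/2$. Adding (13), (14) and (15) completes the proof. ∎

### 4.2. Proof of Proposition 2

Let $w$ be a finite linear combination of functions $\psi(t_k-\cdot)$, and define
$$P^y(s)=n_L^{-1}A^y(G)\star\psi_{j_1}(bs),\qquad Q^y(s)=n_L^{-1}(A-A^y)(G)\star\psi_{j_1}(bs).$$
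The same linear combination of the variables $\mathcal U_A(t_k)/n_L$ equals
$$\int w\,|P^y|+I^y,\qquad\text{where }I^y=\int w\,\big(|P^y+Q^y|-|P^y|\big).$$
Since $n_V+n_Y=o(n_L)$, Proposition 1 together with (6), (8) and (10) shows that
$$\lim_{y\to\infty}\limsup_{j_1\to\infty}\Big(\Big\|\int w\,|P^y|\Big\|_2+R^{-1/2}\|P^y(0)\|_2\Big)=0.\tag{16}$$
It remains to find the limit of $I^y$ for fixed $y$, and then to let $y\to\infty$.

**Step 1: high excursions.** Denote the positions of the local maxima of $G$ by $bs_i$ and their heights by $u+x_i/u$. We use the following theorem [10, Section 9.5]. For a standardized stationary Gaussian process with $C^1$ paths and a finite fourth spectral moment, Berman's condition implies that the point process $\{(s_i,x_i)\}$ converges in law to a Poisson process $\{(s_i^*,x_i^*)\}$ with intensity $e^{-x}\,ds\,dx$.

Fix $M>0$. By Rice's formula, the probability that $G$ exceeds $u+x/u$ on $[-Mb,Mb]$ is at most $2Me^{-x}+o(1)$. Thus no points escape to $x=+\infty$.

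The process $\hat G=G''+\lambda_2G$ satisfies $\mathbb E[\hat G(t)G(t)]=0$. Hence $G\pm\varepsilon\hat G$ is a continuous stationary Gaussian process with variance $1+c\varepsilon^2$, where $c=\mathbb E\hat G(0)^2$. By the Borell–TIS inequality on unit intervals and a union bound, its maximum on $[-Mb,Mb]$ is at most $(\sqrt{1+c\varepsilon^2}+o_P(1))u$. Wherever $G\ge u-1$ in this interval, it follows that $|\hat G|\le(c\varepsilon/2+o_P(1))u$. Since $\varepsilon$ is arbitrary,
$$G''=-\lambda_2u\,(1+o_P(1))\quad\text{uniformly on }\{G\ge u-1\}\cap[-Mb,Mb].$$

With probability tending to one, $G(\pm Mb)<u-1$, and each excursion above $u-y/u$ in $[-Mb,Mb]$ contains exactly one local maximum. On that excursion,
$$G(bs_i+t/u)=u+u^{-1}\Big(x_i-\tfrac12\lambda_2t^2(1+o_P(1))\Big).$$
Let $m^y(ds)=n_L^{-1}(A-A^y)(G(bs))\,ds$. By Lemma 5, the $m^y$-mass of the excursion is $h_y(x_i)+o_P(1)$, where
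$$h_y(x)=\sqrt{\frac{\lambda_2}{2\pi\alpha}}\int_{\lambda_2t^2<2(x+y)}e^{(x-\lambda_2t^2/2)/\alpha}\,dt.$$
The function $h_y$ is continuous, vanishes for $x\le-y$, and increases to $e^{x/\alpha}$ as $y\to\infty$.

**Step 2: bumps in the first layer.** We have $Q^y(s)=\int R\psi(R(s-s'))\,m^y(ds')$, and $\mathbb E\,m^y(ds)\le C_y\,ds$ by (10). The mass outside $[-M,M]$ therefore contributes $o(1)$ to the expected norm of $Q^y$ in $L^1[-M,M]$. In the variable $s$, each excursion has length $O_P(1/(ub))=o_P(1/R)$. Continuity of translation in $L^1$ now gives
$$\Big\|Q^y-\sum_{|s_i|\le M}h_y(x_i)\,R\psi(R(\cdot-s_i))\Big\|_{L^1[-M,M]}\to0\quad\text{in probability}.\tag{17}$$

The number of nonzero bumps is tight. Their centers converge in law to distinct points, which are almost surely continuity points of $w$. So the bumps are asymptotically disjoint. Use (17) for $y$ and for some $y'>y$. Since $0\le h_y\le h_{y'}$,
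$$\int_{-M}^Mw\,\big(|Q^{y'}|-|Q^{y'}-Q^y|\big)\Rightarrow\|\psi\|_{L^1}\sum_{|s_i^*|\le M}h_y(x_i^*)\,w(s_i^*).\tag{18}$$
The limit does not depend on $y'$. In the same way, for $\eta>0$,
$$\int_{-M}^M\min(|Q^y|,\eta R)\Rightarrow\sum_{|s_i^*|\le M}\int\min\big(h_y(x_i^*)|\psi(t)|,\eta\big)\,dt.\tag{19}$$
The right side of (19) tends to zero almost surely as $\eta\to0$.

**Step 3: passing through the modulus.** The function $z\mapsto|z+Q|-|z|$ is $2$-Lipschitz and bounded by $|Q|$. Moreover, $P^y=P^{y'}+(Q^{y'}-Q^y)$. Hence $|P^y+Q^y|-|P^y|$ differs from $|Q^{y'}|-|Q^{y'}-Q^y|$ by at most
$$2\min(|P^{y'}|,|Q^y|)\le\frac{2|P^{y'}|^2}{\eta R}+2\min(|Q^y|,\eta R).$$
After integration over $[-M,M]$, the first term is controlled by (16) and the second by (19). The part of $I^y$ coming from $|s|>M$ has $L^1$ norm at most $C_y\int_{|s|>M}|w|$. Let $j_1\to\infty$, $y'\to\infty$, $\eta\to0$ and $M\to\infty$, in this order. Then (18) yields
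$$I^y\Rightarrow\|\psi\|_{L^1}\sum_ih_y(x_i^*)\,w(s_i^*).$$

**Step 4: removing the truncation.** Since $\int w=0$, the last sum equals the compensated Poisson integral of $h_y(x)w(s)$. With respect to $e^{-x}dx$, the function $e^{x/\alpha}$ is square integrable on $x<0$ and integrable on $x>0$. So, as $y\to\infty$, the sum converges in probability to the compensated integral of $e^{x/\alpha}w(s)$.

The image of $e^{-x}dx$ under $x\mapsto e^{x/\alpha}$ is the Lévy measure of $\Lambda$. This compensated integral therefore has the law of $\int w\,d\Lambda$. Together with (16) and the Cramér–Wold device, this proves the proposition. ∎

## Appendix A. Proof of Lemma 1

Define $Y_a$ like $Y$, with $C_G(\lambda/a)^{1/2}$ inside the integral in place of $C_G(0)^{1/2}$. It has the law of $a^{\beta/2}G\star\psi_{j_1}(a\,\cdot)$. The function $|\hat\psi(\lambda)|^2|\lambda|^{\beta-1}$ lies in $L^1\cap L^2$. By dominated convergence, $Y_a(t)\to Y(t)$ in mean square, which gives the first assertion.

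By Plancherel's identity, the correlation function $\rho_a$ of $Y_a$ and its cross-correlation $\tilde\rho_a$ with $Y$ both converge in $L^2$ to the correlation function $\rho_\infty$ of $Y$. Let $\sigma_a^2=\mathbb EY_a(0)^2$. The process $|Y_a|/\sigma_a-|Y|/\sigma$ has covariance function
$$\sum_{k\ge2}C_{|\cdot|,k}^2\,(\rho_a^k-2\tilde\rho_a^k+\rho_\infty^k).$$
Each bracket tends to zero in $L^1$ and is bounded in $L^1$ uniformly in $k$ and $a$. So the sum tends to zero in $L^1$.

Now $\mathcal U_{\rm id}/n_V$ has the law of $t\mapsto R^{-1/2}\int\psi(t-s/R)|Y_a(s)|\,ds$. For a stationary process $\xi$ with covariance function $\rho_\xi$,
$$\operatorname{Var}\Big(R^{-1/2}\int w(s/R)\,\xi(s)\,ds\Big)\le\|w\|_{L^2}^2\|\rho_\xi\|_{L^1}.$$
This bounds the second moments. After centering, it also allows us to replace $Y_a$ by $Y$ and $\psi$ by step functions.

Since $\rho_\infty\in L^2$ and $|\cdot|$ has Hermite rank two, the Breuer–Major theorem in continuous time applies (see [11]). It states that $R^{-1/2}\int_0^{Rt}(|Y(s)|-\mathbb E|Y(0)|)\,ds$ converges in finite-dimensional distributions to a Brownian motion with variance $2\pi\kappa^2t$. The resulting limit has the law of $V$. ∎

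## Appendix B. Proof of Lemma 2

By the Hausdorff–Young inequality, $\rho\in L^s$ whenever $s\ge2$ and $s>1/\beta$. Fix an integer $K\ge3$ with $K\beta>1$. Since $\rho$ is the characteristic function of a density, $|\rho(t)|\le e^{-c\min(t^2,1)}$ for some $c>0$. For $k\ge K$ it follows that
$$\int|\rho|^k\le\int_{-1}^1e^{-ckt^2}dt+e^{-c(k-K)}\int|\rho|^K\le Ck^{-1/2}.$$

Let $h(t)=\int|\phi_{j_1}(s)\phi_{j_1}(s+t)|\,ds$. Then $\|h\|_{L^1}\le1$ and $\|h\|_{L^\infty}\le1/a$. Since $\bar\rho\in L^{1/\gamma}\cap L^K$, Hölder's inequality gives
$$\int h\bar\rho^2\le Ca^{-2\gamma},\qquad\int h\bar\rho^K\le\frac Ca,\qquad\int h|\rho|^k\le\frac{C}{a\sqrt k}\quad(k\ge K).$$
By the first bound and (3), the chaoses of orders $2\le k<K$ contribute at most $Ca^{-\gamma}\sup_t\|B_t\|_{q'}$ in $L^2$. The third bound then proves (8).

For (7), we may assume that $\gamma\ge\mu$, since $\mu_0\le\gamma_0$, and that $\sup_t\|B_t\|_{q'}=1$. The operator $\Pi_{\ge K}=I-\sum_{k<K}\Pi_k$ is a contraction on $\mathbb L^2$, and it is bounded on $\mathbb L^q$ by (3). Split $B_t$ according to whether $|B_t|\le a^{1/q'}$, and apply $\Pi_{\ge K}$ to both parts.

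The bounded part has squared $\mathbb L^2$ norm at most $a^{2/q'-1}$. By the second bound above, it contributes at most $Ca^{1/q'-1}$ in $L^2$. The other part has $\mathbb L^q$ norm at most $a^{1/q'-1/q}$, so by Minkowski's inequality it contributes at most $Ca^{1/q'-1/q}$ in $L^q$. Since $\mu<1-1/p$, we can choose $1<q<q'<p$ with $1/q-1/q'\ge\mu$. ∎

## Appendix C. Proof of Lemma 3

Let $\mathcal H_\ell$ be the closed span of $\{e^{i\lambda t}:|t|\le\ell\}$ in $L^2(f\,d\lambda)$, with norm $\|\cdot\|$. We first prove a weighted inequality of Nikolskii type:
$$\big(|g(\lambda)|^2+\ell^{-2}|g'(\lambda)|^2\big)f(\lambda)\le C\ell\max(1,|\ell\lambda|^{\beta-1})\,\|g\|^2,\qquad g\in\mathcal H_\ell.\tag{20}$$
Take a Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$. For a finite sum of the exponentials above,
$$g(\lambda)=\int\ell\varphi(\ell(\lambda-\eta))\,g(\eta)\,d\eta.$$
With $x=\ell(\lambda-\eta)$, Assumption 1 gives
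$$f(\lambda)/f(\eta)\le c\,(1+|x|)^{c+1}\max(1,|\ell\lambda|^{\beta-1}).$$
The Cauchy–Schwarz inequality, applied to the formula for $g$ and to its derivative, proves (20) for finite sums. In particular,
$$|g(\lambda)|^2+\ell^{-2}|g'(\lambda)|^2\le C\ell^\beta\|g\|^2\qquad\text{for }|\lambda|\le1/\ell.\tag{21}$$
By density, every $g\in\mathcal H_\ell$ has a $C^1$ version satisfying (20) and (21).

Since $F$ is local, $\Pi_nF$ is a multiple Wiener–Itô integral with a kernel $g_n\in\mathcal H_\ell^{\otimes n}$ [9, Chapter 4]. We normalize it so that $\|g_n\|=\|\Pi_nF\|_2$. The spectral density of $\Pi_nF(\cdot)$ at $\lambda$ is the integral of $|g_n|^2\prod_if(\lambda_i)$ over the hyperplane $\lambda_1+\dots+\lambda_n=\lambda$.

*The first chaos.* The process $\Pi_1F(\cdot)-\vartheta(F)G$ has spectral density $|g_1(\lambda)-g_1(0)|^2f(\lambda)$, which is at most $C\ell\|g_1\|^2$. For $|\lambda|\le1/\ell$, this follows from the derivative bound in (21). For $|\lambda|>1/\ell$, it follows from (20), (21) and $f(\lambda)\le C\ell^{1-\beta}$.

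*The higher chaoses.* Let $n\ge2$, take $K$ as in Appendix B, and put $m=\min(n,K)$. Consider the region where $|\lambda_i|>1/\ell$ for a given $i\le m$. Apply (20) in the variable $\lambda_i$ and integrate over the other variables. These $m$ regions contribute at most $CK\ell\|g_n\|^2$ to the spectral density.

In the remaining region, apply (20) in each of the first $m$ variables. This produces the factors $\ell\omega(\ell\lambda_i)$, where $\omega(x)=|x|^{\beta-1}1_{|x|\le1}$.

- If $n\ge K$, the contribution is at most $C\ell\|\omega^{\star K}\|_{L^\infty}\|g_n\|^2$. The norm is finite by Young's inequality, since $\omega\in L^{K/(K-1)}$.
- If $n<K$, the contribution is at most $C\ell\,\omega^{\star n}(\ell\lambda)\|F\|_q^2$, by (3).

Summing over $n$, the spectral density of $F(\cdot)-\vartheta(F)G$ is at most
$$C\ell\|F\|_2^2+C\ell\|F\|_q^2\sum_{2\le n<K}\omega^{\star n}(\ell\lambda).$$
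Since $\omega\in L^1\cap L^{1/(1-\gamma)}$, each $\omega^{\star n}$ with $n\ge2$ lies in $L^{1/(1-2\gamma)}$. Integrating against $|\hat\psi(b\lambda)|^2$ and using Hölder's inequality gives (9).

Finally, $\mathbb E[NF]=\mathbb E[N\Pi_1F]$. If $\Pi_1F=\sum_kz_kG(t_k)$ with $|t_k|\le\ell$, this equals $\sum_kz_k=g_1(0)$. The general case follows by continuity, using (21). ∎

## Appendix D. Proof of Lemma 4

We may assume $C_{\bar A,0}=0$. Write $c_k=C_{\bar A,k}$, and take $q,q'$ from Lemma 2.

**Independent local coordinates.** Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_{i\in\mathbb Z}\chi(t-i)=1$. Let $m$ be a finitely supported signed measure. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_i\Big|\int\chi(t-i)\,m(dt)\Big|^2=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_k(\hat m\overline{\hat\chi})(\lambda+2\pi k)\Big|^2d\lambda\le C\int|\hat m|^2f.$$
Here $\sum_k(|\hat\chi|^2/f)(\lambda+2\pi k)$ is bounded because $1/f$ is bounded by a polynomial.

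So, for a small fixed $\varsigma>0$ with $\varsigma^2\le1/2$, the kernel $\rho(s-t)-\varsigma^2\sum_i\chi(s-i)\chi(t-i)$ is a continuous covariance. We can therefore realize $G$ as
$$G(t)=G_0(t)+\varsigma\sum_i\zeta_i\,\chi(t-i),$$
where the $\zeta_i$ are independent standard normal variables, independent of a Gaussian process $G_0$. The variance $d(t)$ of $G(t)-G_0(t)$ lies in $[\varsigma^2/2,1/2]$. The process $\tilde G=G_0/\sqrt{1-d}$ satisfies the hypothesis of Lemma 2.

From now on, sums run over $|i|\le a^2$. Put $N=\varsigma^{-1}\sum_i\zeta_i$. Then $\mathbb E[NG(t)]=1$ for $|t|\le a^2$, and Lemma 3 gives $\vartheta(|Z|)=\mathbb E[N|Z|]$.

**Resampling.** Let $Z^i$ be obtained from $Z$ by replacing $\zeta_i$ with an independent copy $\zeta_i'$. Put $\Delta_i=Z^i-Z$ and $w_i=\int_{i-1}^{i+1}|\phi_{j_1}|$. Since $\bar A$ is bounded in $\mathbb L^{q''}$ for some $q''>q'$,
$$\|\Delta_i\|_{q'}+\|\zeta_i'\Delta_i\|_{q'}\le Cw_i,\qquad\sum_iw_i\le C,\qquad w_i\le C/a.$$
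Given $G_0$, the variable $\Delta_i$ is centered and depends only on $\zeta_{i-1},\zeta_i,\zeta_{i+1},\zeta_i'$.

The von Bahr–Esseen inequality [12] states that $\mathbb E|\sum\xi_i|^{q'}\le2\sum\mathbb E|\xi_i|^{q'}$ for independent centered $\xi_i$. Apply it conditionally on $G_0$, within each residue class modulo $3$. Since $\mathbb E[\zeta_i'\Delta_i\mid G_0]=\mathbb E[\zeta_iZ\mid G_0]$, we obtain
$$\Big\|\sum_i\Delta_i\Big\|_1+\Big\|\sum_i\zeta_i'\Delta_i-\varsigma\,\mathbb E[NZ\mid G_0]\Big\|_1\le Ca^{1/q'-1}.\tag{22}$$

By convexity, the remainder $r_i=|Z^i|-|Z|-\operatorname{sgn}(Z)\Delta_i$ satisfies $0\le r_i\le2|\Delta_i|$. Since $Z^i$ and $Z$ have the same law,
$$\sum_i\mathbb Er_i=-\mathbb E\Big[\operatorname{sgn}(Z)\sum_i\Delta_i\Big]\le Ca^{1/q'-1}.$$
Split according to whether $|\zeta_i'|\le\log a$, and use Hölder's inequality on the complementary event. This gives
$$\sum_i\mathbb E[r_i|\zeta_i'|]\le Ca^{1/q'-1}\log a+O(a^{-1})=O(a^{-\mu}).$$
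We also have $\mathbb E[\zeta_i|Z|]=\mathbb E[\zeta_i'(|Z^i|-|Z|)]$. Summing over $i$ and using (22),
$$\vartheta(|Z|)=\mathbb E\big[\operatorname{sgn}(Z)\,\mathbb E[NZ\mid G_0]\big]+O(a^{-\mu}).\tag{23}$$

**The conditional expectation.** For $|t|\le a^2$, let $\xi_t=(G(t)-G_0(t))/\sqrt{d(t)}$. Gaussian regression of $N$ on $\xi_t$ gives
$$\mathbb E[N\bar A(G(t))\mid G_0]=d(t)^{-1/2}\,\mathbb E[\xi_t\bar A(G(t))\mid G_0].$$
The right side is a function of $\tilde G(t)$, and it is bounded in $L^{q'}$ uniformly in $t$ and $j_1$. If $\bar A$ is replaced by $H_k$, it equals $k(1-d(t))^{(k-1)/2}H_{k-1}(\tilde G(t))$. It therefore has the form
$$c_1+\sqrt2\,c_2\,G_0(t)+B_t(\tilde G(t)),$$
where $C_{B_t,0}=C_{B_t,1}=0$ and $\sup_t\|B_t\|_{q'}\le C$.

We integrate this against $\phi_{j_1}$. We have $\int\phi_{j_1}=O(a^{-1})$ and
$$\Big\|\int\phi_{j_1}(G-G_0)\Big\|_2\le\Big(\sum_iw_i^2\Big)^{1/2}=O(a^{-1/2}).$$
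With $S=c_1\int\phi_{j_1}G$, estimate (7) then yields
$$\big\|\mathbb E[NZ\mid G_0]-\sqrt2\,(c_2/c_1)\,S\big\|_1=O(a^{-\mu}),\qquad\|Z-S\|_1=O(a^{-\mu}).$$
Since $\big|\operatorname{sgn}(Z)S-|S|\big|\le2|Z-S|$, formula (23) becomes
$$\vartheta(|Z|)=\sqrt2\,(c_2/c_1)\,\mathbb E|S|+O(a^{-\mu}).$$
The lemma follows from $c_k\to C_{A,k}$ and $\mathbb E|S|\sim|C_{A,1}|\sqrt{2/\pi}\,\sigma a^{-\beta/2}$. ∎

## Appendix E. Proof of Lemma 5

Since $A$ is nondecreasing, $A(z)$ is an upper $\bar\Phi(z)$-quantile of $X(0)$. As a function of $\bar\Phi(z)$, it is therefore regularly varying at zero with index $-1/\alpha$ [13, Section 1.5]. We have $\bar\Phi(u)\asymp1/(ub)$, and $\bar\Phi(u+x/u)/\bar\Phi(u)\to e^{-x}$ locally uniformly. This proves the first two assertions. Admissibility follows from dominated convergence.

Put $z=u-y/u$. Karamata's theorem [13, Section 1.5] gives
$$\|A-A^y\|_1\sim\frac{\alpha}{\alpha-1}A(z)\bar\Phi(z),\qquad\|A^y\|_2^2\sim\frac\alpha{2-\alpha}A(z)^2\bar\Phi(z).$$
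The first quantity is at most $C_yn_L$. For large $j_1$, the second is at most $Ce^{-y(2/\alpha-1)}\,ub\,n_L^2$.

Fix $q\in(1,\alpha)$, and split the sum defining $v(A^y)$ at $k=\varepsilon u^2$. By (3),
$$v(A^y)\le(q-1)^{-\varepsilon u^2}\|A\|_q^2+\frac{\|A^y\|_2^2}{\sqrt\varepsilon\,u}.$$
We have $u^2\sim2\log b$ and $bn_L^2=b^{2/\alpha-1+o(1)}$. So the first term is $o(bn_L^2)$ for a small fixed $\varepsilon$ that does not depend on $y$. The second term gives the remaining bound in (10). ∎
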